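# A Square-Root Law for Reasoning Depth in Shuffled GF(2) Circuit Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The GF(2) benchmark of Koplow and Galanti gives a solver the correct prefix of a circuit and a batch of examples for the next term. A short program then succeeds at any depth. We determine how far this success extends when the solver must derive the prefix itself from shuffled examples. Fix the payload parameters, let the circuit have $n$ terms, and let $c,C$ denote suitable constants. An agent makes $Q$ tool calls. Each call runs an arbitrary computation on a read-only page of at most $cn$ examples and appends $s\ge n$ bits to a permanent notebook. We prove that on every term beyond depth $CQ\sqrt s$, the agent's advantage over guessing is exponentially small. An explicit decoder shows that this depth has the right order when $s\ge Cn$ and $Q\ge C$. It follows that streaming reconstruction with $Cn\le s\le n^2$ bits of memory takes $\Theta(n^2/\sqrt s)$ example reads, with any number of passes allowed. In step order, $O(n\log n)$ reads suffice. The lower bound uses no computational assumption.

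## 1 Introduction

The Diligent Learner framework reduces long reasoning problems to one requirement: the probability $\gamma$ of proposing a good next step must not vanish with depth [Shalev-Shwartz and Shashua, 2025]. Koplow and Galanti [2026] measure this probability on a circuit reconstruction task in which earlier terms mask the evidence for the next term. They prove that a single example is nearly useless without the prefix, and that a simple decoder succeeds with it. In their experiments, frontier models that use tools retain high accuracy as depth grows.

These guarantees concern one step, with the prefix supplied and the relevant examples already selected. They do not show that the steps must be taken in sequence. A solver could summarize examples for later use, solve many steps together, or work backward from the term it wants. This leaves a basic question: *how many steps can one tool call replace, if the tool may compute anything but sees only part of the data and returns a bounded result?*

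For pages of shuffled examples, we show that the answer is of order $\sqrt s$, where $s$ is the length of the result in bits. The upper bound has a simple explanation. Once the prefix is known, the next $b$ steps form a linear system described by $O(b^2)$ bits. Our main result is that no strategy improves on this by more than a constant factor. It assumes that a page holds at most a small constant times $n$ examples and that $s\ge n$. It allows unlimited data, adaptive rereading and unlimited computation.

The conclusion holds for each term separately. Even an agent that spends its whole budget on one term beyond the horizon does essentially no better than chance. For streaming learners, we obtain a tradeoff between memory and reads that is tight up to constants, from linear to quadratic memory.

## 2 Related Work

**The reconstruction benchmark.** The distribution of targets and the step oracle are due to Koplow and Galanti [2026]. Their revised paper obtains the batches by filtering one dataset and treats the number of terms as a measure of compositional depth [Koplow et al., 2026]. Its masking guarantee still concerns individual rows. We analyze the whole dataset and every strategy within the stated access model.

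**Learning with bounded memory.** Learning parities from uniform examples requires quadratic memory or exponentially many examples [Raz, 2016]. This extends to other classes [Garg et al., 2018], to constantly many passes [Lyu et al., 2023], and recently to a tradeoff for growing numbers of passes [arXiv:2612.46031]. The shuffled benchmark behaves differently, since it is learnable in one pass with linear memory and polynomially many examples. We determine the polynomial.

**Rounds and linear systems.** General linear systems require quadratic communication [Li et al., 2014, Vempala et al., 2020]. Our problem can be solved with $O(n\log n)$ bits if rounds are unlimited (Appendix B), so a bound on total communication cannot give our result. Solomonik et al. [2014] prove synchronization tradeoffs for triangular solves, for schedules of a fixed dependency graph. Our bound covers arbitrary protocols.

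Round lower bounds usually come from pointer chasing [Nisan and Wigderson, 1993]. In this way, Assadi et al. [2024] show that certain graph problems with near-linear communication need $\widetilde\Omega(n^{1/3})$ passes at near-linear memory, in adversarial order. For our different problem, with $\Theta(n)$ rows and linear memory, we obtain a tight $\Theta(\sqrt n)$ passes in random order. We know of no earlier tight bound of this kind for random triangular systems.

**Techniques we borrow.** Our refinement step adapts the density-restoring partition of Göös et al. [2017]. Such partitions were applied to pointer chasing by Mao et al. [2025] and to planted streaming problems by Fei et al. [2025], the closest precedent for our analysis. Discarding atypical secrets follows the memory lower bounds above. Our decoder uses the usual look-ahead argument for random linear tree codes; see Schulman [1996] for tree codes. What we add is a blockwise exposure of row combinations, with one accounting that limits both forward substitution and backward elimination.

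## 3 Background

**Targets.** Fix integers $1\le d-1\le w\le p-1$ and put

$$N=\binom p{d-1},\qquad W=\binom pw,\qquad \rho=\binom w{d-1}\Big/N,\qquad \kappa=\rho(1-\rho)\in(0,1/4].$$

An instance consists of independent uniform supports $S_1,\dots,S_n\subseteq[p]$ of size $d-1$. Write $M_S(v)=\prod_{i\in S}v_i$. The benchmark chooses $w$ to make $\rho$ close to $1/2$, but we do not need this.

**The step oracle.** A *row of level* $j$ is a triple $(a,v,y)$. The address $a\in\mathbb F_2^n$ has independent fair bits before position $j$, a one at position $j$, and zeros afterward. The payload $v\in\{0,1\}^p$ is independent and uniform of weight $w$. The label is

$$y=\bigoplus_{j'=1}^n a_{j'}M_{S_{j'}}(v).$$

This is the step-$(j-1)$ oracle of Koplow and Galanti [2026, Sec. 4.2], without their additional rejection steps.

Suppose rows arrive in order of level. Their Corollary C.2, with failure probability $1/(3n)$ per step, then gives full reconstruction from $O(n\log n)$ rows and $O(n)$ bits of memory, for fixed $p,d,w$.

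## 4 Theory

### 4.1 Problem formulation

**Shuffled data.** Given the instance, rows are independent and each has a uniform level in $[n]$. They are stored on read-only *pages* of $m$ rows. The number of pages is unrestricted.

**Agents.** A *$(Q,s)$-agent* starts with an empty notebook and makes $Q\ge1$ calls. In each call it selects a page using the notebook. It then appends $s$ bits computed from that page and the entire notebook. Its answer is a function of the final notebook. All these functions are arbitrary and may use shared randomness. Pages may be revisited.

The *unassisted step success* is

$$\bar\gamma_g=\Pr[\widehat S=S_{g+1}].$$

The agent knows $g$ in advance but is not given the prefix.

**Streaming learners.** A streaming learner makes $R$ passes over $K$ shuffled rows, for $T=RK$ *reads*. It knows its position in this schedule, retains $s$ bits between rows, and answers from its final state. It may be randomized. An agent simulates it in $R\lceil K/m\rceil$ calls by appending the state after each page.

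### 4.2 Theoretical guarantees

**Theorem 4.1 (Collapse beyond the horizon).** *Let $s\ge n$ and $m\le\kappa n/200$. If*

$$\frac{1000}{\kappa}\,Q\sqrt s\le g<n,$$

*then every $(Q,s)$-agent satisfies*

$$\bar\gamma_g\le\frac1N+2^{-\kappa g/(10^4Q)}.$$

**Theorem 4.2 (Recovery up to the horizon).** *Let $\delta\in(0,1)$, let $b\ge\max\{1,\log_2n\}$ be an integer, and put $K=\lceil2nW\ln(8W/\delta)\rceil$. There is a deterministic streaming learner with $n\lceil\log_2N\rceil+6Wb^2$ bits that, with probability at least $1-\delta$, recovers the first $\min\{n,Rb\}$ supports in $R$ passes over $K$ rows. Each pass may instead use $K$ fresh rows. For fixed $p,d,w,\delta$, each pass takes polynomial time.*

**Corollary 4.3 (The square-root law).** *Fix $p,d,w$. There are constants $c,C>0$ such that the following hold whenever $Cn\le s\le n^2$.*

1. *With $m=\lfloor\kappa n/200\rfloor$ and $Q\ge C$, some $(Q,s)$-agent recovers the first $\min\{n,\lfloor cQ\sqrt s\rfloor\}$ supports with probability at least $2/3$.*
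2. *The least number of reads with which an $s$-bit streaming learner recovers the whole circuit with probability at least $2/3$ is $\Theta(n^2/\sqrt s)$. The minimum is over all dataset sizes and numbers of passes.*

Theorem 4.2 and Corollary 4.3 are proved in Appendix B. The rest of this section sets up the lower bound, whose proofs are in Appendix A.

### 4.3 The linear core

Revealing two candidates for each support turns the benchmark into a linear system in $n$ hidden bits. We now describe the systems that arise.

Fix $0<\varepsilon\le1/100$. Split $[n]$ into $B=\lceil n/b\rceil$ consecutive *blocks* of length $b$, the last possibly shorter. For $x\in\mathbb F_2^n$, write $x[k]$, $x[I]$, $x[\le k]$ and $x[>k]$ for its restrictions to the indicated blocks.

The secret $z\in\mathbb F_2^n$ is uniform. There are $Q$ pages $(A_i,y_i)$, with $A_i\in\mathbb F_2^{m\times n}$, $m\le n$ and $y_i=A_iz$. Every row has a fixed *height* in $[B]$, and we assume:

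- **(T1)** On each page, at most $\varepsilon b$ rows have any given height.
- **(T2)** A row of height $k$ is fixed on block $k$ and zero on later blocks. On each earlier block it is uniform on a fixed coordinate subspace of dimension at least $100\varepsilon b$. These random pieces are mutually independent and independent of $z$.

Put $\xi=2^{-\varepsilon b}$.

**Proposition 4.4 (Triangular systems).** *Assume (T1) and (T2). If $n\le s\le(\varepsilon b)^2$ and $5Qb<j^*\le n$, then a $(Q,s)$-agent guesses $z_{j^*}$ with probability at most $1/2+2\xi$.*

We work under these hypotheses from now on, and fix the agent's randomness. The hypotheses give $\sqrt n>500$ and $\xi\le2^{-\sqrt n}$, and hence

$$Q\le n,\qquad 100n\xi\le1,\qquad 2^{-n}\le\xi^{100}.\tag{1}$$

### 4.4 The exposure construction

We follow the agent while revealing extra information to an observer. The agent's behavior does not change.

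**States.** Let $\Omega_i$ consist of all pairs $(A,y)$ with $A$ allowed on page $i$ by (T2) and $y$ arbitrary. A vector $\lambda\in\mathbb F_2^m$ specifies a combination $\lambda A$ of rows. Let $\Lambda_{i,k}$ be the space of combinations supported on rows of height at most $k$.

A *state* of page $i$ is a nonempty set $\mathcal X_i\subseteq\Omega_i$ together with subspaces $E_{i,k}\supseteq\Lambda_{i,k}$, $k\in[B]$, such that

$$(\lambda A)[k]\text{ is constant on }\mathcal X_i\text{ for each }\lambda\in E_{i,k}.$$

Initially $\mathcal X_i=\Omega_i$ and $E_{i,k}=\Lambda_{i,k}$. Let $\mu_i$ be uniform on $\mathcal X_i$. The state is *regular* if

$$\mu_i\big((\lambda A)[I]=\alpha\big)\le\xi^{80|I|}\tag{2}$$

for all $\lambda$, all $I\subseteq\{k:\lambda\notin E_{i,k}\}$ and all $\alpha$.

**Cuts and loads.** *Cut* $k\in\{0,\dots,B\}$ separates the first $k$ blocks from the rest. Define

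$$\nu_{i,k}(\lambda)=\#\{k'>k:\lambda\notin E_{i,k'}\},\qquad F_{i,k}=\{\lambda:\nu_{i,k}(\lambda)=0\}.$$

Thus $F_{i,k}$ is the subspace of combinations exposed on every block after cut $k$. It contains $\Lambda_{i,k}$ and increases with $k$. Both $\nu_{i,k}(\lambda)$ and $(\lambda A)[>k]$ depend only on the coset of $\lambda$ modulo $\Lambda_{i,k}$.

The *loads* are $\ell_{i,k}=\dim(E_{i,k}/\Lambda_{i,k})$ and $\ell_k=\sum_i\ell_{i,k}$. A cut $k\in[B]$ is *light* if

$$\ell_{k+u}\le\varepsilon b(u+1)\qquad(0\le u\le B-k),$$

and *heavy* otherwise. Cut $B$ is always light, since $\Lambda_{i,B}=\mathbb F_2^m$.

**Two operations.** To *announce* a function of page $i$ is to reveal its value and restrict $\mathcal X_i$ accordingly.

To *refine* page $i$, partition $\mathcal X_i$ as follows. Start with remainder $\mathcal Y=\mathcal X_i$. Consider all states $(\mathcal X',(E'_k)_k)$ with $\mathcal X'\subseteq\mathcal Y$, $E'_k\supseteq E_{i,k}$ and

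$$|\mathcal X'|\ge\xi^{80\Delta}|\mathcal Y|,\qquad \Delta=\sum_k\dim(E'_k/E_{i,k}).\tag{3}$$

The choice $\mathcal X'=\mathcal Y$, $\Delta=0$ always qualifies. Choose a state with $\Delta$ largest, remove $\mathcal X'$ from $\mathcal Y$, and repeat until $\mathcal Y$ is empty. Then reveal which part contains the page and adopt that part's state. All ties are broken by fixed rules.

**The observed run.** Start with *frontier* $f=0$. Process a call to page $i$ as follows.

1. Announce the $s$ bits written by the agent.
2. Increase $f$ by one and reveal $z[f]$.
3. Refine page $i$. If some $\lambda\in F_{i,f}$ has a *residual* $\lambda y+\langle(\lambda A)[\le f],z[\le f]\rangle$ that is not constant on $\mathcal X_i$, announce one such residual and repeat step 3.
4. If cut $f$ is heavy, return to step 2. Otherwise the call ends.

If a call ends with $f=B$, the observed run stops and all its quantities are frozen.

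The combinations in $F_{i,f}$ with constant residual form a subspace. This subspace never shrinks, even when $f$ increases, because its members are exposed on all later blocks. Each announcement in step 3 enlarges it. Hence each page has at most $m\le n$ residual announcements and at most $B+m\le2n$ refinements.

The run is defined on all of $\mathbb F_2^n\times\prod_i\Omega_i$. The inputs that lead to a given history form the product set

$$\{z:z[\le f]\text{ has its revealed value}\}\times\prod_i\mathcal X_i.\tag{4}$$

Loads only increase, so a light cut was also light at all earlier times.

### 4.5 Two frontiers

Making a cut heavy costs about $b^2$ bits of notes on average. This is the source of the square root.

**Lemma 4.5 (Few cuts become heavy).** *With probability at least $1-Q2^{-n}$, at most $Q$ cuts are heavy at the end of the run.*

At a light cut, a page says little about the secret beyond its exposed equations.

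**Lemma 4.6 (Likelihood of one page).** *Suppose a call to page $i$ ends at frontier $f$. Let $\mathcal Z$ be the set of secrets agreeing with the revealed blocks, with uniform measure. The history determines an affine subspace $V_i\subseteq\mathcal Z$ and functions $U_i,D_i\ge0$ on $\mathcal Z$ such that:*

*(a) The equations defining $V_i$ have linear parts $(\lambda A)[>f]$, $\lambda\in F_{i,f}$.*

*(b) As a function of $z$, $\mu_i(Az=y)$ is proportional to $\mathbf 1_{V_i}(z)U_i(z)$. Moreover, $|U_i-1|\le D_i$ and $\|D_i\|_2\le\xi^{13}$.*

*(c) For every light cut $k$, every $\alpha$, and every $z\in V_i$ with $U_i(z)>0$,*

$$\mu_i\big(\exists\lambda\notin F_{i,k}:(\lambda A)[>k]=\alpha\ \big|\ Az=y\big)\le D_i(z)/U_i(z).$$

We keep $V_i,U_i,D_i$ until page $i$ is called again, and write $f^{(i)}$ for the frontier at which they were defined. A secret $z$ is *good for page $i$* if

$$\mathbb E\big[D_i^2\mid z[\le k]\big]\le\xi^8\qquad(f^{(i)}\le k\le B),\tag{5}$$

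where the remaining blocks are uniform. Taking $k=B$ gives $D_i(z)\le\xi^4$. For a page not yet called, set $V_i=\mathbb F_2^n$, $U_i=1$ and $D_i=0$, and regard every secret as good.

Let $\mathcal G_t$ be the event that the true secret is good for every page after call $t$. Let $V=\bigcap_iV_i$ at that time.

**Lemma 4.7 (The posterior stays nearly affine).** *For $t\ge1$, $\Pr[\mathcal G_{t-1}\setminus\mathcal G_t]\le\xi^4$. For every history $H$ after call $t$ that has positive probability, and every set $Y$ of secrets,*

$$\Pr[z\in Y,\ \mathcal G_t\mid H]\le(1+\xi)\frac{|Y\cap V|}{|V|}.$$

The few equations defining $V$ could still determine the target bit. Backward elimination tries to arrange exactly this, so we track a second frontier.

Let $e$ be the unit vector at $j^*$. Call cut $k$ *solved* if there are $\lambda_i\in F_{i,k}$ with

$$\sum_i(\lambda_iA_i)[>k]=e[>k].$$

The history determines whether a cut is solved. A solved cut stays solved, and all later cuts are solved too. Let $h_t$ be the least solved cut after call $t$.

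**Lemma 4.8 (Backward elimination is slow).** *The probability that $\mathcal G_{t-1}$ holds and $[h_t,h_{t-1})$ contains at least two cuts that were light after call $t-1$ is at most $2\xi^3$.*

With high probability, then, each frontier passes at most one of the finally light cuts per call. If more than $2Q$ such cuts precede the target, the frontiers do not meet.

## 5 Discussion

With the prefix and the right batch supplied, a tool makes success on this benchmark independent of depth. With shuffled pages and bounded notes, depth is an obstacle for every tool. Doubling the horizon requires, up to constants, twice as many calls or four times as many bits per call. At linear memory, streaming reconstruction takes $\Theta(n^{3/2})$ reads, compared with $O(n\log n)$ in step order.

The restriction on pages is necessary up to its constant. By Theorem 4.2, one call on a page of $O(n)$ rows can recover the whole circuit. The bound also does not apply to a tool that can sort the stored data or retrieve rows by level.

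Our constants are large, and the theorem does not explain the failures that language models show at small depths with the prefix supplied. The two bounds match for fixed $p,d,w$. We have not determined the optimal dependence on these parameters.

## Impact Statement

The results are mathematical limits for a synthetic task and involve no experiments or deployed systems.

## A Proofs

### A.1 Basic properties of states

**Lemma A.1.**

*(a) Initial states and states produced by refinement are regular.*

*(b) Every state satisfies $|\mathcal X_i|/|\Omega_i|\le\xi^{100\sum_k\ell_{i,k}}$.*

*(c) If cut $k$ is light and $u\ge1$, at most $\xi^{-6u}$ cosets of $\Lambda_{i,k}$ have $\nu_{i,k}=u$.*

*Proof.* (a) If $\lambda\notin\Lambda_{i,k}$, it uses a row of height greater than $k$. By (T2), each value of $(\lambda A)[k]$ initially has probability at most $\xi^{100}$. Distinct blocks are independent, so (2) follows.

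Now suppose a part chosen in a refinement violated (2) for some $\lambda,I,\alpha$. Restrict the part to $(\lambda A)[I]=\alpha$ and add $\lambda$ to $E'_k$ for each $k\in I$. This preserves (3) and increases $\Delta$ by $|I|\ge1$, contradicting maximality.

(b) Identify $E_{i,k}/\Lambda_{i,k}$ with a space of combinations of rows of height greater than $k$, and take a reduced echelon basis. Draw $A$ as in (T2) and condition on block $k$ of all nonpivot rows. Prescribing $(\lambda A)[k]$ for a basis vector then prescribes block $k$ of its own pivot row. All $\ell_{i,k}$ prescriptions hold with probability at most $\xi^{100\ell_{i,k}}$. Multiply over the independent blocks.

(c) Suppose $\nu_{i,k}(\lambda)=u$. Since $\lambda\in E_{i,B}$, we have $k+u+1\le B$. At least one $k'\in(k,k+u+1]$ has $\lambda\in E_{i,k'}$. By lightness and (T1),

$$\dim(E_{i,k'}/\Lambda_{i,k})\le\varepsilon b(u+2)+\varepsilon b(u+1)\le5\varepsilon bu.$$

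So there are at most $(u+1)\xi^{-5u}\le\xi^{-6u}$ such cosets. □

### A.2 Proof of Lemma 4.5

Fix a page $i$. Let $\Pr^{(i)}$ be the law obtained by replacing its labels with independent fair bits. Under this law, page $i$ is uniform on $\Omega_i$ and independent of everything else. By (4), its conditional law given any history is $\mu_i$. The true law satisfies $\Pr\le2^m\Pr^{(i)}$.

Put $L_i=\sum_k\ell_{i,k}$ and

$$\Phi=\frac{|\Omega_i|}{|\mathcal X_i|}\,\xi^{80L_i}.$$

Initially $\Phi=1$. Lemma A.1(b) gives $\sqrt\Phi\ge2^{10\varepsilon bL_i}$ at all times. We bound the expected growth of $\sqrt\Phi$ under $\Pr^{(i)}$.

- An announcement of $r$ bits, with outcome probabilities $\pi_o$, multiplies $\sqrt\Phi$ in expectation by $\sum_o\sqrt{\pi_o}\le2^{r/2}$.
- In a refinement, let $\phi=|\mathcal Y|/|\mathcal X_i|$ just before the part containing the page is removed. By (3), $\Phi$ grows by a factor of at most $1/\phi$. The remainders are nested, so $\phi\le x$ has conditional probability at most $x$. Hence $\mathbb E\phi^{-1/2}\le\int_0^1x^{-1/2}\,dx=2$.

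All other operations leave $\Phi$ unchanged. Let $r_i$ count the bits announced from page $i$, and let $r_i'$ count its refinements. Then $\sqrt\Phi\,2^{-r_i/2-r_i'}$ is a nonnegative supermartingale under $\Pr^{(i)}$. Its final value exceeds $2^{2n}$ with probability at most $2^{-2n}$ under that law, and so with true probability at most $2^{-n}$.

Suppose this happens for no page. If page $i$ is called $Q_i$ times, then $r_i\le Q_is+n$ and $r_i'\le2n$. Therefore

$$10\varepsilon bL_i\le\tfrac12Q_is+\tfrac92n.$$

Summing over the $Q$ pages and using $n\le s$ gives $\sum_k\ell_k\le Qs/(2\varepsilon b)$.

A cut $k$ is heavy only if some $k'\ge k$ has $k'-k+1<\ell_{k'}/(\varepsilon b)$. Each $k'$ accounts for at most $\ell_{k'}/(\varepsilon b)$ cuts. The number of heavy cuts is thus at most $Qs/(2\varepsilon^2b^2)\le Q$. □

### A.3 Proof of Lemma 4.6

At the end of the call, the state is regular and all residuals from $F_{i,f}$ are constant. So for each $\lambda\in F_{i,f}$, the affine function $z\mapsto\lambda(y+Az)$ on $\mathcal Z$ is the same for all $(A,y)\in\mathcal X_i$. Let $V_i$ be the common zero set of these functions. It contains the true secret and satisfies (a).

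Choose a linear complement $G$ of $F_{i,f}$ and define

$$\psi_z(A,y)=\sum_{\sigma\in G}(-1)^{\sigma(y+Az)},\qquad U_i(z)=\mathbb E_{\mu_i}\psi_z.$$

The function $\psi_z$ takes only the values $0$ and $|G|$. Summing characters over $F_{i,f}\oplus G$ gives, on $\mathcal X_i$,

$$2^m\mathbf 1\{Az=y\}=|F_{i,f}|\,\mathbf 1_{V_i}(z)\,\psi_z(A,y).\tag{6}$$

This proves the proportionality in (b).

**The likelihood.** View $\mathbb E_{\mu_i}(-1)^{\sigma(y+Az)}$ as a function of $z[>f]$. Its Fourier coefficient at $\beta$ has magnitude at most $\mu_i((\sigma A)[>f]=\beta)$. The sum of squares of a probability vector is at most its largest entry. By Parseval's identity and (2), the function therefore has norm at most $\xi^{40\nu_{i,f}(\sigma)}$.

Distinct elements of $G$ lie in distinct cosets of $\Lambda_{i,f}$, and nonzero elements have $\nu_{i,f}\ge1$. Since $f$ is light, Lemma A.1(c) gives

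$$\|U_i-1\|_2\le\sum_{u\ge1}\xi^{34u}\le2\xi^{34},\qquad \sum_{\sigma\in G}\xi^{20\nu_{i,f}(\sigma)}\le2.\tag{7}$$

**Unexposed combinations.** For a light cut $k$ and $\lambda\notin F_{i,k}$, put

$$q_{k,\lambda}(z)=\Big(\sum_\alpha\big(\mathbb E_{\mu_i}[\psi_z\,\mathbf 1\{(\lambda A)[>k]=\alpha\}]\big)^2\Big)^{1/2}.$$

Expand $\psi_z$, apply the triangle inequality in the space of square-summable functions of $(z,\alpha)$, and use Parseval for each $\alpha$. This yields

$$\|q_{k,\lambda}\|_2\le\sum_{\sigma\in G}\Big(\sum_{\alpha,\beta}\mu_i\big((\lambda A)[>k]=\alpha,\ (\sigma A)[>f]=\beta\big)^2\Big)^{1/2}.$$

Each joint probability is at most the geometric mean of its two marginals. By (2), it is at most $\xi^{40\nu_{i,k}(\lambda)+40\nu_{i,f}(\sigma)}$. Together with (7), this gives

$$\|q_{k,\lambda}\|_2\le2\xi^{20\nu_{i,k}(\lambda)}.$$

Now define

$$D_i=|U_i-1|+\sum_{k\text{ light}}\ \sum_\lambda q_{k,\lambda},$$

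where the inner sum runs over the cosets of $\Lambda_{i,k}$ outside $F_{i,k}$. By Lemma A.1(c) and (1),

$$\|D_i\|_2\le2\xi^{34}+4n\xi^{14}\le\xi^{13}.$$

This completes (b).

By (6), the law $\mu_i(\cdot\mid Az=y)$ has density $\psi_z/U_i(z)$ with respect to $\mu_i$. Under it, $(\lambda A)[>k]=\alpha$ has probability at most $q_{k,\lambda}(z)/U_i(z)$. A union bound over cosets proves (c). □

### A.4 Proof of Lemma 4.7

It suffices to treat calls that the observed run processes. Fix the history $H$ after call $t$. Let $i$ be the page just called, $f$ the frontier, and $\mathcal Z$ as in Lemma 4.6. The pages are independent given $z$. By (4) and Lemma 4.6(b), the posterior of $z$ has density

$$\frac1Z\prod_{i'}U_{i'}(z),\qquad Z=\mathbb E_V\prod_{i'}U_{i'},\tag{8}$$

with respect to the uniform measure on $V$.

**The codimension of $V$.** A previously called page $i'\ne i$ has $f^{(i')}<f$. Its equations therefore come from combinations in $E_{i',f}$. Combinations in $\Lambda_{i',f}$ vanish after cut $f$, so this page contributes rank at most $\ell_{i',f}$ on $\mathcal Z$. These pages together contribute at most $\ell_f\le\varepsilon b$.

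If $f<B$, the equations of page $i$ come from $E_{i,f+1}$ and contribute at most $\ell_{f+1}+\varepsilon b\le3\varepsilon b$. If $f=B$, then $\mathcal Z$ is a single point. In either case $V$ is nonempty and has codimension at most $4\varepsilon b$ in $\mathcal Z$. Thus

$$\mathbb E_V\varphi\le\xi^{-4}\,\mathbb E_{\mathcal Z}\varphi\qquad\text{for all }\varphi\ge0.\tag{9}$$

**The normalizer.** We may assume that some secret in $\mathcal Z$ is good for every $i'\ne i$. Otherwise both events in the lemma have conditional probability zero.

Then (5) at $k=f$ gives $\mathbb E_{\mathcal Z}D_{i'}^2\le\xi^8$ for each $i'\ne i$. The same bound holds for $i$ by Lemma 4.6. By (9) and Cauchy–Schwarz, $\mathbb E_VD_{i'}\le\xi^2$ for every page. Nonnegative numbers satisfy $\prod U_{i'}\ge1-\sum|U_{i'}-1|$, so

$$Z\ge1-Q\xi^2,\qquad\text{and by (1),}\qquad\frac{(1+\xi^4)^Q}{Z}\le1+\xi.\tag{10}$$

At a secret that is good for all pages, (8) is therefore at most $1+\xi$. This proves the second assertion.

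**The new bad set.** Let $\mathcal B\subseteq\mathcal Z$ be the set of secrets that are not good for page $i$. Markov's inequality at each of the at most $n$ cuts in (5) gives

$$|\mathcal B|/|\mathcal Z|\le n\xi^{26-8}\le\xi^{17}/100.$$

On $\mathcal G_{t-1}\setminus\mathcal G_t$, the secret is good for all other pages and lies in $\mathcal B$. By (8)–(10) and Cauchy–Schwarz, the conditional probability of this is at most

$$2\,\mathbb E_V[U_i\mathbf 1_{\mathcal B}]\le2\xi^{-4}\|U_i\|_2\,\frac{\xi^{17/2}}{10}\le\xi^4,$$

since $\|U_i\|_2\le2$. Average over $H$. □

### A.5 Proof of Lemma 4.8

Condition on the history after call $t-1$ and on a secret $z$ for which $\mathcal G_{t-1}$ holds. Let $i$ be the next page, and let $k$ be the largest light cut below $h_{t-1}$. If there is no such cut, or the run has stopped, there is nothing to prove. Otherwise the event in the lemma implies that cut $k-1$ is solved after call $t$, say by $(\lambda_{i'})_{i'}$. In particular,

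$$(\lambda_iA_i)[>k]=e[>k]+\sum_{i'\ne i}(\lambda_{i'}A_{i'})[>k].\tag{11}$$

In the rest of the proof, subspaces and loads are those before call $t$.

The other pages' states do not change during the call, so $\lambda_{i'}\in E_{i',k}\cap F_{i',k}$ for $i'\ne i$. The corresponding summand in (11) is determined by the history and by the coset of $\lambda_{i'}$ in $E_{i',k}/\Lambda_{i',k}$. Hence the right side belongs to a set of at most $2^{\ell_k}\le\xi^{-1}$ vectors that is fixed before the call. Moreover, $\lambda_i\notin F_{i,k}$, because cut $k$ was not solved.

It now suffices to show that for each fixed $\alpha$,

$$\Pr\big[\exists\lambda\notin F_{i,k}:(\lambda A_i)[>k]=\alpha\big]\le2\xi^4$$

under our conditioning. The conditional law of page $i$ is $\mu_i(\cdot\mid Az=y)$.

If the page was called before, cut $k$ was light at the end of its last call. Lemma 4.6(c) and goodness then give the bound $\xi^4/(1-\xi^4)$. If it was not called before, $A_i$ has its original law. Then (2) and Lemma A.1(c) give the bound $\sum_{u\ge1}\xi^{74u}$. Both bounds are at most $2\xi^4$. □

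### A.6 Proof of Proposition 4.4

By Lemmas 4.5, 4.7 and 4.8, the following all hold outside an event of probability at most $Q(2^{-n}+\xi^4+2\xi^3)\le\xi$:

- At most $Q$ cuts are heavy at the end.
- Every $\mathcal G_t$ holds.
- Each interval $[h_t,h_{t-1})$ contains at most one cut that is light at the end.

Assume these statements. Let $k^*$ be the block containing $j^*$, so $k^*\ge5Q+1\ge3Q+3$. Let $\mathcal K$ be the set of cuts in $[1,k^*-2]$ that are light at the end. Then $|\mathcal K|\ge2Q+1$.

Initially $F_{i,k}=\Lambda_{i,k+1}$ for $k<B$, and these combinations vanish after block $k+1$. Thus $h_0\ge k^*-1$. It follows that at most $Q$ cuts of $\mathcal K$ are solved at the end.

A call also ends whenever the frontier reaches a cut of $\mathcal K$, since that cut is light throughout the run. So at most $Q$ cuts of $\mathcal K$ lie at or before the final frontier $f$.

Some cut of $\mathcal K$ is therefore both unsolved and later than $f$. Hence $f$ is unsolved and $f<B$. In particular, all $Q$ calls were processed.

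Now fix any complete history in which $f$ is unsolved. By Lemma 4.6(a), every linear form in $z[>f]$ that is constant on $V$ has coefficient vector $\sum_i(\lambda_iA_i)[>f]$ for some $\lambda_i\in F_{i,f}$. The vector $e[>f]$ is not of this form. So $z_{j^*}$ takes each value on exactly half of $V$.

The history determines the agent's guess. By Lemma 4.7, the conditional probability that the guess is correct and $\mathcal G_Q$ holds is at most $(1+\xi)/2$. Averaging over these histories and adding the exceptional probability $\xi$ proves the proposition. □

### A.7 Proof of Theorem 4.1

Pages are independent and identically distributed given the instance. By numbering them in order of first use, we may assume there are $Q$ pages. Put

$$\varepsilon=\kappa/100,\qquad b=\lfloor g/(5Q)\rfloor,\qquad x=\varepsilon b.$$

The hypotheses give $Q\le n$ and

$$x\ge\frac{\kappa g}{1000Q}\ge\sqrt s\ge\sqrt n\ge4000.$$

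The last inequality follows from $n>g\ge4000\sqrt n$.

**Linearization.** Draw independent uniform supports $S_j^0,S_j^1$ and independent fair bits $z_j$, and set $S_j=S_j^{z_j}$. This produces the benchmark's instance distribution. Write $\chi_j(v)=M_{S_j^0}(v)\oplus M_{S_j^1}(v)$. Every row satisfies

$$y\oplus\bigoplus_ja_jM_{S_j^0}(v)=\bigoplus_ja_j\chi_j(v)\,z_j.\tag{12}$$

Let the height of a row be the block containing its level. Condition on all candidate pairs, levels and payloads, and on the agent's randomness. In each row, also condition on the address bits in the row's own block and on those with $\chi_j(v)=0$.

The secret $z$ remains uniform. The remaining address bits in earlier blocks are fair and independent of one another and of $z$. Under this conditioning, a page is in bijection with its linear system (12).

**Checking (T1) and (T2).** The number of rows of a given height on a page is binomial with mean at most $mb/n\le x/2$. By a Chernoff bound, it exceeds $x$ with probability at most $e^{-x/6}$.

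For a fixed payload, the bits $\chi_j(v)$ are independent with mean $2\kappa$. A full block contains fewer than $\kappa b=100\varepsilon b$ ones with probability at most $e^{-\kappa b/4}=e^{-25x}$. Every block before a row's own block is full.

A union bound over pages, rows and blocks shows that (T1) and (T2) hold except with probability $2n^3e^{-x/6}$. Whether they hold is determined by the conditioned variables.

**From supports to bits.** Put $j^*=g+1>5Qb$. If the agent's answer $\widehat S$ equals exactly one of $S_{j^*}^0,S_{j^*}^1$, let $\hat z$ be that candidate's index. Otherwise let $\hat z$ be a fair coin. The unused candidate is uniform and independent of the data, so

$$2\Pr[\hat z=z_{j^*}]-1=\Pr\big[\widehat S=S_{j^*}^{z_{j^*}}\big]-\Pr\big[\widehat S=S_{j^*}^{1-z_{j^*}}\big]=\bar\gamma_g-\frac1N.$$

Proposition 4.4 and $n\le x^2$ now give

$$\bar\gamma_g-\frac1N\le4\cdot2^{-x}+4x^6e^{-x/6}\le2^{-x/10}\le2^{-\kappa g/(10^4Q)},$$

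where the middle inequality uses $x\ge4000$. □

## B The Horizon can be Reached in Polynomial Time

**Proof of Theorem 4.2.** The values $M_S(v)$ over all payloads determine $S$. Indeed, $S$ is the intersection of the supports of the payloads with $M_S(v)=1$, because $d-1\le w\le p-1$.

Suppose $S_1,\dots,S_f$ are known at the start of a pass, where $f$ is a multiple of $b$. Put $f'=\min\{n,f+2b\}$. Each row with payload $v$ and level in $(f,f']$ gives the equation

$$\bigoplus_{f<j\le f'}a_jM_{S_j}(v)=y\oplus\bigoplus_{j\le f}a_jM_{S_j}(v).$$

For each $v$, treat the values $M_{S_j}(v)$ on the left as unknowns and maintain an echelon basis of these equations. The bases occupy at most $W\cdot2b(2b+1)\le6Wb^2$ bits. At the end of the pass, choose a solution of each system.

If $f'<n$, use the first $b$ coordinates of the solutions to identify the next $b$ supports. If $f'=n$, use all coordinates and finish.

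An error requires a solution of a homogeneous system that is nonzero on a coordinate we use. There are $2^{u-1}$ vectors whose first nonzero coordinate is $j=f'-u+1$. Fix one, and fix $v$.

A random row has payload $v$ and level in $[j,f']$ with probability $u/(nW)$. At level $j$, its inner product with the fixed vector is one. At a higher level, the inner product is fair because $a_j$ is fair. So the vector satisfies all the homogeneous equations with probability at most

$$e^{-Ku/(2nW)}\le\tau^u,\qquad\tau=\delta/(8W).$$

In a pass with $f'<n$, only $u>b$ matters. The error probability is at most

$$W\sum_{u>b}2^{u-1}\tau^u\le W(2\tau)^{b+1}\le\frac{\delta}{4n}.$$

In the pass with $f'=n$, the sum starts at $u=1$ and is at most $\delta/4$. These events depend only on addresses and payloads, and the windows are fixed in advance. A union bound over at most $n$ passes therefore applies whether rows are reused or fresh. □

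**Proof of Corollary 4.3.** Take $\delta=1/3$ and $b=\lfloor\sqrt{s/(12W)}\rfloor$. The hypotheses imply $n\ge C$. For large enough $C$, we have $b\ge\log_2n$ and the learner of Theorem 4.2 fits in $s$ bits. Each pass reads $O(n)$ rows and takes $O(1)$ calls. This proves part 1. It also gives the upper bound $O(n)\lceil n/b\rceil=O(n^2/\sqrt s)$ in part 2.

For the lower bound, fix all addresses, payloads and coins. A learner with $K$ labels has at most $2^K$ possible answers, so it succeeds with probability at most $2^K/N^n$. Since $N\ge2$, success probability $2/3$ requires $K\ge n$.

With $m=\lfloor\kappa n/200\rfloor\ge\kappa n/400$, the learner is simulated in

$$Q=R\lceil K/m\rceil\le\frac{800\,T}{\kappa n}$$

calls. If $n-1\ge1000Q\sqrt s/\kappa$, Theorem 4.1 would bound its probability of recovering $S_n$ by $1/2+2^{-\sqrt s/10}<2/3$. Hence $Q>\kappa(n-1)/(1000\sqrt s)$, and

$$T\ge\frac{\kappa^2\,n(n-1)}{8\cdot10^5\,\sqrt s}.\qquad\square$$

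**Unlimited rounds.** Take $b=\lceil\log_2n\rceil$ and fix $p,d,w,\delta$. Each of the $O(n/b)$ calls needs to append only the updated bases, since the notebook already determines the recovered prefix. The total notebook length is then $O(nb)=O(n\log n)$, as stated in Section 2.
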